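# Learning the Markowitz Frontier in Bayesian Optimization under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-variance analysis of a blackbox function $f(x,w)$, where the design $x$ is chosen and the environment $w$ is random. Existing Bayesian optimization methods for this problem select single designs, whereas mean-variance analysis was invented to select portfolios. We ask how many evaluations are needed to learn the efficient frontier of all portfolios, when each evaluation reveals one design in one environment. If the design and the environment have effective dimensions $N$ and $m$, then $\tilde O((N+\sqrt{Nm})/\epsilon^2)$ evaluations give the entire frontier. We prove matching lower bounds for finite problems and for every Matérn kernel. This cost can be polynomially *smaller* than that of finding the best single design. With $K$ designs and $M$ environments, matching the best single design by a portfolio of $q$ designs takes $\tilde\Theta((K+\sqrt{KM}+K\sqrt M/q)/\epsilon^2)$ evaluations. If a simulator can set $w$, then in both classes any one point of the frontier costs the same as optimizing the mean alone, up to logarithms.

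## 1 Introduction

A decision maker in an uncertain environment cares about the spread of the outcome as well as its average. Markowitz's mean-variance analysis [1] formalizes this trade-off, and its main prescription is to diversify. Iwazaki, Inatsu and Takeuchi [2] carried the trade-off over to Bayesian optimization (BO) under the name MVA-BO. They bounded the number of evaluations needed to find a single design with a large mean and a small standard deviation. Often one need not commit to a single design. A farm can be divided among seed varieties, for example, all of which then face the same weather.

To be specific, let $f(x,w)$ be the performance of a design $x\in\mathcal X$ in an environment $w\sim p$. A *portfolio* is a probability distribution $\pi$ on $\mathcal X$. Its performance, mean and standard deviation are
$$
f_\pi(w)=\sum_x\pi(x)f(x,w),\qquad F_1(\pi)=\mathbb E_w[f_\pi(w)],\qquad s(\pi)=\sqrt{\mathbb V_w[f_\pi(w)]}.
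$$
Portfolios cannot be evaluated. An experiment tests one design, in an environment that nature draws afterwards. Since $s(\pi)$ involves the covariances of all pairs of designs, the portfolio problem looks harder than the original one.

We determine its minimax complexity and find that it can be much easier. To select a single design, one must examine many candidates, each of which may hide its risk in a different direction. In a portfolio, unrelated risks cancel.

Consider the Matérn-$\nu$ kernel with $d_1$ design and $d_2$ environmental coordinates. Up to logarithms, accuracy $\epsilon$ takes $\epsilon^{-2-e}$ evaluations, with $e$ as follows.

| Goal | Exponent $e$ | Status |
|---|---|---|
| Best mean | $\frac{2d_1}{2\nu+d_2}$ | tight |
| Best portfolio, with a simulator | $\frac{2d_1}{2\nu+d_2}$ | tight |
| Best portfolio, or the whole frontier | $\frac{d_1+\max\{d_1,d_2\}}{2\nu+d_2}$ | tight |
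| Best single design | $\frac{2d_1+d_2}{2\nu+d_1+d_2}$ | lower bound |

The main difficulty is that the optimal budget can be too small to estimate even one of the functions $f_\pi$. Our algorithm steers by an estimate of $f_\pi$ that may consist mostly of noise. Most of this noise is orthogonal to the unknown span of the designs, so it adds variance to the updates without biasing them.

**Related Work.** BO of risk measures has been studied in [2–5]. The guarantees in this line of work are stated through the information gain $\gamma_T$ on the joint space of $(x,w)$. With the Matérn bound on $\gamma_T$ from [6], even a guarantee of order $\sqrt{\gamma_T/T}$ would give only $e=(d_1+d_2)/\nu$.

Sessa et al. [7] optimize the worst case of $f_\pi$ using a simulator, again in terms of the joint information gain. Du et al. [8] study Markowitz bandits in which a round reveals several assets, or the portfolio's own return. Tatlı et al. [9] mix reward distributions, which is a lottery over arms and not an average of outcomes.

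The closest algorithms are the sampled primal-dual methods of Grigoriadis and Khachiyan [10] and Clarkson, Hazan and Woodruff [11], whose cost is additive in the two dimensions. We use their clipped multiplicative weights [11] with a Blackwell-type potential [12]. Our cost is sublinear in $m$, and it covers all risk levels at once. The square-root cost of estimating a norm and the chi-square method are classical [13]. Lemma A.4 is a regression analogue of closeness testing with unequal sample sizes [14]. Bump functions were used for BO lower bounds in [15].

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal X$ be a set of $K$ designs; Theorem 4.3 treats a continuous set. As in [2], the distribution $p$ on $\Omega$ is known. The function $f:\mathcal X\times\Omega\to[-1,1]$ belongs to a known class $\mathcal F$.

At step $t$ the user chooses $x_t$. The user then observes an independent $w_t\sim p$ and $y_t=f(x_t,w_t)+\eta_t$, where $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent and $\sigma\le1$. In the *simulator setting*, the user chooses $w_t$ as well.

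We write $f_x=f(x,\cdot)$, and $\|\cdot\|$ for the $L_2(p)$ or Euclidean norm. The letters $c,C$ denote positive constants. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(K/(\epsilon\delta))$, where $\delta$ is the failure probability, if any.

**Models.** Let $N,m\ge1$. An *$(N,m)$-model of accuracy $\Delta$* consists of the following objects, which do not depend on $f$.

- **(M1)** A distribution $\lambda$ on $\mathcal X$ and a matrix $A(x,z)$ of rank at most $N$, such that for all $f\in\mathcal F$ and all $x$,
$$\sum_z\lambda(z)A(x,z)^2\le N,\qquad \|f_x-\tilde f_x\|\le\Delta,\quad\text{where }\tilde f_x=\sum_z\lambda(z)A(x,z)f_z .$$
- **(M2)** A subspace $E\subset L_2(p)$ of dimension at most $m$ that lies within distance $\Delta$ of every $f_x$.

If $|\Omega|=M$, every class has an exact $(K,M)$-model, with $\lambda$ uniform and $A(x,z)=K\mathbf 1\{x=z\}$. Under the kernel assumption of [2], $N$ and $m$ are effective dimensions. The experimental design behind the next lemma follows [16].

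**Lemma 2.1.** Suppose that $\|f\|_{\mathcal H_k}\le B$ on $\mathcal F$, for a continuous kernel $k$ and compact $\Omega$. Let $\phi$ be a feature map of the kernel $\mathbb E_w[k((x,w),(x',w))]$ on $\mathcal X$, and put
$$\Sigma_\lambda=\sum_x\lambda(x)\phi(x)\phi(x)^\top,\qquad d(\tau)=\max_\lambda\operatorname{tr}\big[\Sigma_\lambda(\Sigma_\lambda+\tau I)^{-1}\big].$$
If $2B^2\tau d(\tau)\le\Delta^2$, then (M1) holds with $N=\max\{1,2d(\tau)\}$. If $k((x,\cdot),(x,\cdot))$ does not depend on $x$, as for stationary kernels, then (M2) holds whenever at most $m$ of its eigenvalues in $L_2(p)$ exceed $\Delta^2/B^2$.

### 2.2 Objective Functions and Optimization Goal

The objectives are $F_1$ and $F_2=-s$. We extend the three scenarios of [2] to portfolios.

**Multi-task Scenario.** For $\alpha\in[0,1]$, let $G=\alpha F_1+(1-\alpha)F_2$. A portfolio $\hat\pi$ is $\epsilon$-accurate if $G(\hat\pi)\ge\max_\pi G(\pi)-\epsilon$.

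**Multi-objective Scenario.** A set $\hat\Pi$ is an $\epsilon$-accurate Pareto set if both of the following hold.

1. No portfolio exceeds a member of $\hat\Pi$ by more than $\epsilon$ in both objectives.
2. For every $\pi$, some $\hat\pi\in\hat\Pi$ has $F_i(\hat\pi)\ge F_i(\pi)-\epsilon$ for $i=1,2$.

**Constrained Scenario.** For a feasible risk level $r\in[0,1]$, a portfolio $\hat\pi$ is $\epsilon$-accurate if $s(\hat\pi)\le r+\epsilon$ and $F_1(\hat\pi)\ge\max_{s(\pi)\le r}F_1(\pi)-\epsilon$.

An algorithm *learns the frontier* if one run solves all three scenarios, for all $\alpha$ and all feasible $r$.

Lower bounds concern the multi-task scenario with one fixed $\alpha$. We use three complexities.

- $T_{\rm port}(\epsilon)$ is the least budget with which some algorithm has $\max_\pi G(\pi)-\mathbb E\,G(\hat\pi)\le\epsilon$ for all $f\in\mathcal F$.
- $T_{\rm sim}(\epsilon)$ is the same quantity in the simulator setting.
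- $T_q(\epsilon)$ is defined like $T_{\rm port}(\epsilon)$, except that $\hat\pi$ may contain at most $q$ designs and the benchmark is $\max_xG(x)$.

Thus $T_1$ corresponds to the problem of [2].

## 3 Proposed Method

The means are easy to estimate. What remains is to minimize risk subject to a lower bound on the mean, at many risk levels simultaneously. Set
$$
\Delta=\frac{\epsilon}{1400},\quad \Lambda=\ln\frac{6K}{\Delta\delta},\quad J=\lceil1/\Delta\rceil,\quad r_j=j\Delta,\quad H=\sum_{j\le J}\frac1j\le\Lambda,\quad I=\lceil\log_2(4/\Delta)\rceil .
$$
Let $n$ be the least even integer with
$$n\ge72\Lambda\,(N+\sqrt{Nm})/\Delta^2. \tag{1}$$
Let $R=O(\Lambda)$ be the least odd integer with $(K+JI(R+1))2^{-R}\le\delta$.

### 3.1 Estimates of Objective Functions

Let $\psi=(\psi_1,\psi_2,\dots)$ be an orthonormal basis of $\{g-\mathbb E_wg:g\in E\}$. Put $\theta_x=\mathbb E_w[f_x\psi]$ and $\tilde\theta_x=\mathbb E_w[\tilde f_x\psi]$. Extend $\theta$, $\tilde\theta$ and $A(\cdot,z)$ linearly to portfolios. By (M1) and (M2),
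$$\|\theta_\pi\|\le s(\pi)\le\|\theta_\pi\|+\Delta,\qquad\|\theta_\pi-\tilde\theta_\pi\|\le\Delta. \tag{2}$$

We use two kinds of queries. Their moment bounds follow from $\mathbb E[y^2\mid x,w]\le2$.

- A *direct query* for $\pi$ evaluates $x\sim\pi$. The vector $y\psi(w)$ has mean $\theta_\pi$ and second moment at most $2$ in every unit direction.
- A *shared query* evaluates $z\sim\lambda$. For every $\pi$, the vector $A(\pi,z)y\psi(w)$ has mean $\tilde\theta_\pi$ and second moment at most $2N$ in every unit direction.

To estimate the mean, average $A(x,z)y$ over $n$ shared queries. Let $\hat\mu(x)$ be the median of $R$ independent such averages, clipped to $[-1,1]$. Extend $\hat\mu$ linearly.

The *risk test* takes one portfolio $\pi_j$ for each level $j$ and forms two independent vector averages for each.

- For $j\le N$, each average uses $\lceil n/j\rceil$ direct queries.
- For $j>N$, each average uses $n$ shared queries, common to all these levels.

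The test accepts $\pi_j$ if the median, over $R$ repetitions, of the inner product of the two averages is at most $(r_j+1302\Delta)^2$.

### 3.2 Algorithms

Algorithm 1 minimizes risk over given sets of portfolios. Level $j$ receives the fraction $\kappa_j=1/(jH)$ of the direct queries and has step size $\rho_j=\Lambda/(n^2r_j\Delta)$. The vector $Q_j$ is never projected or shrunk.

> **Algorithm 1 (Descent).** *Input:* a nonempty closed convex set $\mathcal K_j$ of portfolios for each active level $j$.
>
> Set $Q_j=0$, and let $\pi_j$ maximize entropy on $\mathcal K_j$. For $t=1,\dots,n$:
>
> 1. Make a shared query $(z,w,y)$. For each active $j$, let $\ell_j(x)$ be $A(x,z)y\langle Q_j,\psi(w)\rangle$, clipped to $[-1/\rho_j,1/\rho_j]$.
> 2. Draw one level $j$ with probability $\kappa_j$. If it is active, make a direct query $(w',y')$ for $\pi_j$ and add $y'\psi(w')/\kappa_j$ to $Q_j$.
> 3. For each active $j$, replace $\pi_j$ by $\arg\min_{\pi\in\mathcal K_j}\{\rho_j\langle\ell_j,\pi\rangle+\mathrm{KL}(\pi\|\pi_j)\}$.
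>
> *Output:* for each active $j$, the average of the portfolios held at the start of the rounds $t>n/2$.

Algorithm 2 bisects on the required mean. It takes sets $\mathcal X_j$ of permitted designs, which equal $\mathcal X$ unless stated otherwise.

> **Algorithm 2 (Portfolio MVA-BO).** Compute $\hat\mu$, and give each level the interval $[-2,2]$. Repeat $I$ times:
>
> 1. Let $b_j$ be the midpoint of interval $j$. Let $\mathcal K_j$ consist of the portfolios on $\mathcal X_j$ with $\hat\mu(\pi)\ge b_j$. Level $j$ is active if $\mathcal K_j\ne\emptyset$.
> 2. Run Algorithm 1 independently $R$ times, and apply the risk test after each run.
> 3. If some output of level $j$ is accepted, store it as $\hat\pi_j$ and keep the upper half of interval $j$. Otherwise keep the lower half.
>
> *Output:* the set $\hat\Pi$ of the last stored portfolios $\hat\pi_j$.

For a weight $\alpha$, we report the $\hat\pi_j$ with the largest *score* $\alpha\hat\mu(\hat\pi_j)-(1-\alpha)r_j$. For a risk level $r$, we report $\hat\pi_{j(r)}$, where $j(r)=\max\{1,\lceil r/\Delta\rceil\}$.

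### 3.3 Extensions

**Few Designs.** To use at most $q$ designs, we first remove from $\mathcal X_j$ the designs that are clearly riskier than $r_j$. At the end we sample $q$ designs from the reported portfolio. Appendix A.5 gives the details.

**Simulator Setting.** We split the function $t^2/2$ into convex layers of geometrically increasing height. High layers need many environments but little precision at each, and low layers need the opposite. Appendix B gives the details.

## 4 Theoretical Results

The first two theorems bound the cost of the algorithms. The last two show that these bounds are optimal. Theorem 4.2 is proved in Appendix B, and the others in Appendix A.

**Theorem 4.1.** Let $\epsilon,\delta\in(0,1)$, and suppose that $\mathcal F$ has an $(N,m)$-model of accuracy $\epsilon/1400$. With probability at least $1-\delta$, Algorithm 2 learns the frontier to accuracy $\epsilon$. For an absolute constant $C$, the number of evaluations is at most
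$$C\Lambda^5\,\frac{N+\sqrt{Nm}}{\epsilon^2}.$$

**Theorem 4.2.** Suppose that (M1) holds with accuracy $c\epsilon$, for a small absolute constant $c$, and that $\max_x\sum_z\lambda(z)|A(x,z)|=O(1)$. In the simulator setting, the multi-task problem for a given $\alpha$ and the constrained problem for a given $r$ can each be solved to accuracy $\epsilon$, with probability at least $1-\delta$, using $\tilde O(N/\epsilon^2)$ evaluations. Condition (M2) is not needed.

**Theorem 4.3.** Let $\mathcal X=[0,1]^{d_1}$ and $\Omega=[0,1]^{d_2}$, with $p$ uniform. Let $\mathcal F$ be the unit ball of the RKHS of a unit-variance Matérn kernel with any smoothness $\nu>0$. Fix $\alpha\in(0,1)$ and $\sigma\in(0,1]$. As $\epsilon\to0$, up to powers of $\ln(1/\epsilon)$,
$$
T_{\rm port}(\epsilon)\asymp\epsilon^{-2-\frac{d_1+\max\{d_1,d_2\}}{2\nu+d_2}},\qquad T_{\rm sim}(\epsilon)\asymp\epsilon^{-2-\frac{2d_1}{2\nu+d_2}}.
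$$
The first rate also suffices to learn the frontier. The second is also the rate for $\alpha=1$, in either setting. The upper bounds hold for every $p$ with bounded density. Moreover,
$$T_1(\epsilon)\ge c\,\epsilon^{-2-\frac{2d_1+d_2}{2\nu+d_1+d_2}}.$$

**Theorem 4.4.** Let $K\ge32$, let $p$ be uniform on an even number $M$ of points, and let $\mathcal F$ contain all functions bounded by one. Fix $\alpha\in(0,1)$ and $\sigma\in(0,1]$. For all $q\ge1$ and $\epsilon\le c/\sqrt M$,
$$
T_{\rm port}(\epsilon)=\tilde\Theta\Big(\frac{K+\sqrt{KM}}{\epsilon^2}\Big),\qquad
T_q(\epsilon)=\tilde\Theta\Big(\frac{K+\sqrt{KM}+K\sqrt M/q}{\epsilon^2}\Big).
$$
The constants depend only on $\alpha$ and $\sigma$. The upper bounds hold for every $p$ and every $\epsilon\in(0,1)$.

In Theorem 4.1, the term $N/\epsilon^2$ is already needed to optimize the mean. The term $\sqrt{Nm}/\epsilon^2$ is the cost of finding which design hedges a given risk. For Matérn kernels with $d_2\le d_1$, the whole frontier therefore has the same exponent as the mean. A simulator improves the portfolio exponent exactly when $d_2>d_1$.

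The Matérn frontier is polynomially cheaper than one best design whenever $d_1\le d_2$ and $2\nu>d_1$. In finite problems the cost falls in proportion to $1/q$, until $q$ reaches about $\sqrt{\min\{K,M\}}$.

## 5 Conclusion

We extended MVA-BO to portfolios and determined its minimax complexity up to logarithms, with and without a simulator, for finite problems and Matérn kernels. Diversification can reduce the number of experiments as well as the risk. The results are theoretical, and the constants have not been optimized. We have not treated an unknown $p$, and the simulator bound covers one point of the frontier at a time.

## A Proofs

### A.1 Proof of Lemma 2.1

Let $\lambda$ maximize $\ln\det(\Sigma_\lambda+\tau I)$, and write $\Sigma=\Sigma_\lambda$. Differentiating towards the point mass at $x$ gives $\phi(x)^\top(\Sigma+\tau I)^{-1}\phi(x)\le d(\tau)$.

Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue at least $\tau$. Set $A(x,z)=\phi(x)^\top\Sigma^+P\phi(z)$, where $\Sigma^+$ is the pseudoinverse. Comparing eigenvalue by eigenvalue gives
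$$\operatorname{rank}P\le2d(\tau),\qquad \sum_z\lambda(z)A(x,z)^2=\phi(x)^\top\Sigma^+P\phi(x)\le2d(\tau),\qquad\|\phi(x)-P\phi(x)\|^2\le2\tau d(\tau).$$
By the reproducing property, $\|\sum_zc_zf_z\|\le B\|\sum_zc_z\phi(z)\|$ for all coefficients $c_z$. For the coefficients of $f_x-\tilde f_x$, the last sum is $\phi(x)-P\phi(x)$. This proves (M1).

Each $f_x$ has norm at most $B$ in the RKHS of $k((x,\cdot),(x,\cdot))$. Truncating its Mercer expansion at the eigenvalue $\Delta^2/B^2$ proves (M2). ∎

### A.2 Proof of Theorem 4.1

We first record a standard regret bound.

**Lemma A.1.** Let $\hat\ell_t$ be random losses with conditional mean $g_t$ and $\mathbb E_{t-1}[\hat\ell_t(x)^2]\le v_t$ for all $x$. Generate $\pi_t\in\mathcal K$ by the initialization, clipping and update of Algorithm 1, with step size $\rho$. For every fixed $\pi\in\mathcal K$ and every $t$,
$$\mathbb E\sum_{i\le t}\langle g_i,\pi_i-\pi\rangle\le\frac{\ln K}\rho+\frac{3\rho}2\sum_{i\le t}\mathbb Ev_i .$$

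*Proof.* If $\pi''$ minimizes $\mathrm{KL}(\cdot\|\pi')$ over $\mathcal K$, then $\mathrm{KL}(\pi\|\pi'')\le\mathrm{KL}(\pi\|\pi')$ [17]. Taking $\pi'$ uniform gives $\mathrm{KL}(\pi\|\pi_1)\le\ln K$. Now take $\pi'\propto\pi_ie^{-\rho\ell_i}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathrm{KL}(\pi\|\pi_{i+1})\le\mathrm{KL}(\pi\|\pi_i)+\rho\langle\ell_i,\pi-\pi_i\rangle+\rho^2\langle\ell_i^2,\pi_i\rangle .$$
Sum over $i$ and take expectations. Clipping changes each loss by at most $\rho\hat\ell_i(x)^2/4$, which adds at most $\rho\,\mathbb Ev_i/2$ per round. ∎

The next lemma is the main step.

**Lemma A.2.** Fix an active level $j$, and omit the index. If $\min_{\pi\in\mathcal K}\|\theta_\pi\|\le r$, then the output $\bar\pi$ of Algorithm 1 satisfies $\|\theta_{\bar\pi}\|\le r+1300\Delta$ with probability at least $1/2$.

*Proof.* Let $\pi^*$ attain the minimum and write $\theta^*=\theta_{\pi^*}$. Let $\pi_t$ be the portfolio at the start of round $t$, and $Q_t$ the vector at its end. Put $u_t=\theta_{\pi_t}-\theta^*$. Then $\|u_t\|\le2$, and $\langle\theta^*,u_t\rangle\ge0$ by convexity of $\mathcal K$.

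We have $Q_t-Q_{t-1}=\theta_{\pi_t}+\zeta_t$, where $\zeta_t$ is a martingale difference. Its conditional variance in every unit direction is at most $v=2/\kappa=2Hr/\Delta$.

Let $P$ project onto the span of the vectors $\tilde\theta_x$. This span has dimension at most $N$, and it is used only in the analysis. Define
$$U_t=\sum_{i\le t}u_i,\qquad Z_t=\sum_{i\le t}\zeta_i,\qquad W_t=U_t+PZ_t,\qquad Q'_t=t\theta^*+W_t .$$
Put $D=\max_{t\le n}\mathbb E\|W_t\|^2<\infty$ and $S=n^2r\Delta$, so that $\rho=\Lambda/S$. Since $Q_t=Q'_t+(Z_t-PZ_t)$,
$$\mathbb E\|Q_t\|^2\le3(n^2r^2+D+nmv),\qquad \mathbb E\|Q_t'\|\le nr+\sqrt D. \tag{3}$$

Expand $\|W_t\|^2$ one step at a time. Because $\mathbb E\|u_i+P\zeta_i\|^2\le4+Nv\le3Nv$, we get
$$\Psi_t:=\mathbb E\|W_t\|^2+2\sum_{i\le t}(i-1)\,\mathbb E\langle\theta^*,u_i\rangle\le2\sum_{i\le t}\mathbb E\langle Q'_{i-1},u_i\rangle+3nNv .$$
The vector $\tilde u_i=\tilde\theta_{\pi_i}-\tilde\theta_{\pi^*}$ lies in the range of $P$ and is within $2\Delta$ of $u_i$. Hence
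$$\langle Q'_{i-1},u_i\rangle\le\langle Q_{i-1},\tilde u_i\rangle+2\Delta\|Q'_{i-1}\| .$$
Apply Lemma A.1 with $g_i(x)=\langle Q_{i-1},\tilde\theta_x\rangle$ and $v_i=2N\|Q_{i-1}\|^2$. Together with (3), this yields
$$\Psi_t\le2S+\frac{18\Lambda Nn}S\,(n^2r^2+D+nmv)+4S+4\Delta n\sqrt D+3nNv .$$

By (1), $r\ge\Delta$ and $H\le\Lambda$, the three parts of the second term are at most $S/4$, $D/4$ and $S/144$. Similarly,
$$3nNv\le S/12,\qquad 4\Delta n\sqrt D\le4\sqrt{SD}\le16S+D/4 .$$
Thus $\Psi_t\le23S+D/2$ for all $t\le n$. Since $D\le\max_t\Psi_t$, both $D$ and $\Psi_n$ are at most $46S$.

Let $\bar u=\theta_{\bar\pi}-\theta^*=\frac2n(U_n-U_{n/2})$. For $i>n/2$ we have $i-1\ge n/2$, so
$$2\,\mathbb E\langle\theta^*,\bar u\rangle\le4\Psi_n/n^2\le184\,r\Delta .$$
Also $U_n-U_{n/2}=W_n-W_{n/2}-P(Z_n-Z_{n/2})$, so
$$\mathbb E\|\bar u\|^2\le\frac4{n^2}\cdot3(46S+46S+S)=1116\,r\Delta .$$
The nonnegative variable $\|\theta_{\bar\pi}\|^2-\|\theta^*\|^2$ therefore has mean at most $1300\,r\Delta$. Markov's inequality completes the proof. ∎

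We use two elementary facts. First, suppose that $X,X'$ are independent vectors of dimension at most $m$, each with mean $\theta$ and variance at most $v$ in every unit direction. Then
$$\mathbb E\langle X,X'\rangle=\|\theta\|^2,\qquad\mathbb V\langle X,X'\rangle\le2v\|\theta\|^2+mv^2. \tag{4}$$
Second, if an unbiased estimate has variance at most $t^2/16$, then the median of $R$ independent copies errs by more than $t$ with probability at most $2^R16^{-R/2}=2^{-R}$.

**Lemma A.3.** For each level $j$, the following holds with probability at least $1-2^{-R}$. The risk test accepts if $\|\theta_{\pi_j}\|\le r_j+1300\Delta$, and acceptance implies $s(\pi_j)\le r_j+1306\Delta$.

*Proof.* Let $b=\|\theta_{\pi_j}\|$ if $j\le N$, and $b=\|\tilde\theta_{\pi_j}\|$ otherwise. Apply (4) with $v=2\min\{j,N\}/n$. By (1), $2v\le\Delta^2/18$ and $\sqrt m\,v\le r_j\Delta/36$. So the median is within $\Delta(b+r_j)$ of $b^2$ with the stated probability.

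On that event, $b\le r_j+1301\Delta$ implies acceptance. Conversely, if the test accepts and $b>r_j$, then $b^2-2\Delta b\le(r_j+1302\Delta)^2$, which gives $b\le r_j+1304\Delta$. Now use (2). ∎

We can now prove Theorem 4.1. Each average defining $\hat\mu(x)$ has bias at most $\Delta$ and variance at most $2N/n\le\Delta^2/36$. By the choice of $R$, the following events hold together with probability at least $1-\delta$.

- $|\hat\mu(x)-F_1(x)|\le2\Delta$ for all $x$.
- Every test behaves as in Lemma A.3.
- Whenever Lemma A.2 applies, at least one of the $R$ runs satisfies its conclusion.

Let $\pi$ be any portfolio on $\mathcal X_j$ with $s(\pi)\le r_j$. Level $j$ stores a portfolio whenever $b_j\le\hat\mu(\pi)$, so the upper end of its interval stays above $\hat\mu(\pi)$. The final interval has length at most $\Delta$. Hence $\hat\pi_j$ exists, and
$$\hat\mu(\hat\pi_j)\ge F_1(\pi)-3\Delta,\qquad F_1(\hat\pi_j)\ge F_1(\pi)-5\Delta. \tag{5}$$
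In addition, every stored portfolio satisfies
$$s(\hat\pi_j)\le r_j+1306\Delta. \tag{6}$$

Since $r\le r_{j(r)}\le r+\Delta$, these bounds solve the constrained scenario. Taking $r=s(\pi)$ gives the second Pareto condition. For the first, $s(\pi)<s(\hat\pi_j)-\epsilon$ implies $s(\pi)\le r_j$, so (5) applies.

In the multi-task scenario, level $j(s(\pi))$ has score at least $G(\pi)-3\Delta$ for every $\pi$. Each $G(\hat\pi_j)$ is at least its score minus $1306\Delta$. The reported portfolio is therefore $\epsilon$-accurate.

The number of evaluations is at most $Rn+IR\,(2n+R(4H+2)n)=O(\Lambda^4n)$. ∎

Since $|G|\le1$, running with accuracy $\epsilon/2$ and $\delta=\epsilon/4$ also gives expected regret at most $\epsilon$.

### A.3 Lemmas for the Lower Bounds

Split $\Omega$ into $m$ cells of equal probability. Let $\chi:\Omega\to[-1,1]$ have conditional mean $0$ and conditional mean square $\chi_0^2>0$ on each cell. For $\xi\in\{\pm1\}^m$, let $g_\xi$ equal $\xi_j\chi$ on cell $j$. All sign vectors below are uniformly random.

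Fix an amplitude $a>0$ with $\beta:=a^2/\sigma^2\le m^{-1/2}$. In this subsection $n$ denotes an arbitrary sample size.

**Lemma A.4.** Take $T$ observations $(w,y)$ of $ag_\xi$, followed by $n$ further observations. Under $P$ the latter come from the zero function. Under $P'$ they come from $\pm ag_\xi$, with a fixed sign. If $n(n+T)\beta^2\le m/1000$, then $\mathrm{TV}(P,P')\le1/4$.

*Proof.* Given the first $T$ observations, the $\xi_j$ are independent, with means $t_j$ say. Given the environments, cell $j$ is a Gaussian channel whose mutual information is at most half its signal-to-noise ratio. These ratios sum to at most $T\beta$. By Pinsker's inequality, $t_j^2/2$ is at most the divergence of the posterior of $\xi_j$ from its prior. Hence $\mathbb E\sum_jt_j^2\le T\beta$, and $\sum_jt_j^2\le16T\beta$ with probability at least $15/16$.

Condition on such a first sample, and draw $\xi,\xi'$ independently from the posterior. The chi-square divergence of the two conditional laws satisfies
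$$
1+D_{\chi^2}=\mathbb E_{\xi,\xi'}\big(\mathbb E_we^{\beta g_\xi g_{\xi'}}\big)^n
\le\mathbb E_{\xi,\xi'}\exp\Big(n\beta^2+\frac{n\beta\chi_0^2}m\sum_j\xi_j\xi'_j\Big)
\le\exp\Big(n\beta^2+\frac{16nT\beta^2}m+\frac{n^2\beta^2}{2m}\Big).
$$
The first inequality uses $e^u\le1+u+u^2$, and the second is Hoeffding's lemma. Since $n\beta^2\le n\beta/\sqrt m\le1000^{-1/2}$, we obtain $D_{\chi^2}\le0.05$. Therefore $\mathrm{TV}\le\frac1{16}+\frac12\sqrt{0.05}<\frac14$. ∎

Consider $K\ge32$ *arms*, each a function of $w$, and put $u=(1-\alpha)\chi_0a/\alpha$. In each family below, the prior $P_i$ differs from $P_0$ only at arm $i\in\{1,\dots,K\}$. Family II has an additional arm $0$, equal to $u+ag_\xi$ under every prior.

| Family | Arm $l\ge1$ under $P_0$ | Arm $i$ under $P_i$ | Budget |
|---|---|---|---|
| I | $0$ | $a$ | $cK/\beta$ |
| II | $0$ | $-ag_\xi$ | $c\sqrt{Km}/\beta$ |
| III | $ag_\xi$ | $0$ | $c\sqrt{Km}/\beta$ |
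| IV | $u+ag_{\xi^l}$, with independent $\xi^l$ | $u$ | $cK\sqrt m/\beta$ |

**Lemma A.5.** Let $c$ be a small absolute constant. Suppose that an adaptive algorithm makes $T$ evaluations, within the listed budget, and outputs nonnegative weights $\hat\pi(l)$ with sum at most one. Then $P_i(\hat\pi(i)\le1/4)\ge1/2$ for some $i$. For Family I this also holds with a simulator.

*Proof.* Put $n=\lfloor8T/K\rfloor$. Let $E_i$ be the event that arm $i$ is evaluated at most $n$ times and that $\hat\pi(i)\le1/4$. On every run, $E_i$ fails for at most $K/8+3$ indices. So $P_0(E_i)\ge3/4$ for some $i$.

Generate the observations in advance, as lists. The event $E_i$ is determined by the algorithm's randomness, the first $n$ observations of arm $i$, and the first $T$ observations of the other arms. It suffices to show that the laws of these lists under $P_0$ and $P_i$ are within total variation $1/4$.

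- In Family I their divergence is $n\beta/2$, and Pinsker's inequality applies. The arms are constant, so control of $w$ is irrelevant.
- In Families II and III, the other arms that depend on $\xi$ are identical and can share one list of length $T$. Lemma A.4 applies, because $n(n+T)\le16T^2/K$.
- In Family IV the other lists are independent of arm $i$. Lemma A.4 applies with an empty first sample.

The known offset $u$ is subtracted where necessary. ∎

### A.4 Proof of Theorem 4.3

Put $\nu_0=\nu+(d_1+d_2)/2$ and $\nu_1=\nu+d_2/2$. We use the following standard facts.

- The Matérn-$\nu$ RKHS on a cube in $\mathbb R^d$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm [18].
- Split $[0,1]^d$ into cubes of side $h$, and let $g\in H^t(\mathbb R^d)$. Piecewise polynomials of degree $\lceil t\rceil$ approximate $g$ in $L_2$ within $Ch^t\|g\|_{H^t}$. If $t>d/2$, piecewise tensor-product Lagrange interpolation of that degree has uniform error at most $Ch^{t-d/2}\|g\|_{H^t}$. These are forms of the Bramble–Hilbert lemma [19].

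*Upper bounds.* Extend $f$ to $\mathbb R^{d_1+d_2}$. Plancherel's theorem gives $\int\|f(\cdot,w)\|_{H^{\nu_0}}^2\,dw\le C$.

Interpolate in $x$, and write the interpolant as $\tilde f_x=\sum_zc_z(x)f_z$. There are $N_0\le Ch^{-d_1}$ nodes, and
$$\sum_z|c_z(x)|\le C,\qquad\|f_x-\tilde f_x\|\le Ch^{\nu_0-d_1/2}=Ch^{\nu_1}.$$
Take $\lambda$ uniform on the nodes and $A(x,z)=N_0c_z(x)$. This gives (M1) with $N\le Ch^{-d_1}$, and also the additional hypothesis of Theorem 4.2.

The slices $f_x$ lie in the unit Matérn ball on $\Omega$, so they are bounded in $H^{\nu_1}$. Hence (M2) holds with $m\le Ch^{-d_2}$ and error $Ch^{\nu_1}$. Choose $h\asymp\epsilon^{1/\nu_1}$.

The class is uniformly Hölder continuous. We may therefore replace $\mathcal X$ by a grid that contains the nodes and has size polynomial in $1/\epsilon$, changing each $f_\pi$ by at most $\epsilon$. After rescaling $\epsilon$, Theorems 4.1 and 4.2 give the upper bounds. For $\alpha=1$, maximize $\hat\mu$, which needs only $\tilde O(N/\epsilon^2)$ evaluations.

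*Lower bounds.* Split both $\mathcal X$ and $\Omega$ into cubes of side $h$. On each cube of $\Omega$, let $\chi$ be a rescaled copy of a fixed smooth mean-zero function supported in the interior. On cube $l$ of $\mathcal X$, let $\varphi_l$ be a rescaled smooth bump with values in $[0,1]$ and maximum one. Assign one arm $f_l$ to each cube, and set
$$f(x,w)=\sum_l\varphi_l(x)f_l(w).$$

An evaluation at $x$ in cube $l$ can be simulated from one observation $y$ of arm $l$. Return $\varphi_l(x)y$ plus independent Gaussian noise of variance $(1-\varphi_l(x)^2)\sigma^2$. A portfolio induces weights $\pi(l)=\int\varphi_l\,d\pi$ with sum at most one. Thus Lemma A.5 applies, with $K\asymp h^{-d_1}$ and $m=h^{-d_2}$.

Extend constants in $w$ by a fixed smooth cutoff. Derivatives of $f$ of order $j$ are $O(ah^{-j})$. If $b$ arms are nonzero, the support has volume $O(bh^{d_1})$. Interpolating between $L_2$ and $H^{\lceil\nu_0\rceil}$ gives
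$$\|f\|_{\mathcal H_k}\le Ca\,h^{-\nu_0}(bh^{d_1})^{1/2}.$$
Let $a$ be a large constant times $\epsilon$. Then $f\in\mathcal F$ for a suitable $h\asymp\epsilon^{1/\nu_1}$ in Families I and II, and for a suitable $h\asymp\epsilon^{1/\nu_0}$ in Family IV. In each case $\beta\sqrt m\to0$.

Under $P_i$, the objective is as follows.

- In Family I, $G(\pi)=\alpha a\,\pi(i)$, and the optimum is $\alpha a$.
- In Family II, $G(\pi)=\alpha u\,(\pi(0)-|\pi(0)-\pi(i)|)\le\alpha u\,\pi(i)$, and the value $\alpha u/2$ is attainable.
- In Family IV, a single design has $G(x)=\alpha u\,\varphi_i(x)$, and the best one has $G=\alpha u$.

In each family, $\hat\pi(i)\le1/4$ forces regret at least $ca$. Within the listed budget, the expected regret therefore exceeds $\epsilon$.

Family I gives the bound $c\epsilon^{-2}h^{-d_1}$, also with a simulator and also for $\alpha=1$. Family II gives $T_{\rm port}\ge c\epsilon^{-2}h^{-(d_1+d_2)/2}$. Family IV gives $T_1\ge c\epsilon^{-2}h^{-d_1-d_2/2}$. Substituting the values of $h$ proves the theorem. ∎

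### A.5 Proof of Theorem 4.4

*Upper bounds.* The bound on $T_{\rm port}$ is Theorem 4.1 with the exact $(K,M)$-model.

For $T_q$, take $\delta=\Delta$. For each $x$, form the inner product of two averages of $\lceil64(1+\sqrt M/q)/\Delta^2\rceil$ direct queries. Let $\hat V(x)$ be the median of $R$ copies. By (4), with probability at least $1-\delta$,
$$|\hat V(x)-s(x)^2|\le\Delta s(x)+q\Delta^2\quad\text{for all }x.$$

Set $\mathcal X_j=\{x:\hat V(x)\le r_j^2+r_j\Delta+q\Delta^2\}$. This set contains every design with $s(x)\le r_j$. Each of its members satisfies $s(x)^2\le r_j^2+r_j\Delta+2q\Delta^2+\Delta s(x)$. It follows that $s(x)\le r_j+\Delta+\sqrt{2q}\,\Delta$, and substituting back gives
$$s(x)^2\le(r_j+\Delta)^2+4q\Delta^2.$$

Run Algorithm 2 with these sets. By (5), the reported $\hat\pi_j$ has score at least $\max_xG(x)-3\Delta$. Following Maurey's sampling argument [20], output the empirical distribution $\tilde\pi$ of $q$ independent draws from $\hat\pi_j$. Then $\mathbb EF_1(\tilde\pi)=F_1(\hat\pi_j)$, and by (6),
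$$\mathbb E\,s(\tilde\pi)^2=\Big(1-\frac1q\Big)s(\hat\pi_j)^2+\frac1q\sum_x\hat\pi_j(x)s(x)^2\le(r_j+1308\Delta)^2 .$$
Including the two failure events, the expected regret is at most $1315\Delta\le\epsilon$.

*Lower bounds.* Use $m=M/2$ cells of two points each, with $\chi=\pm1$. In Families I, III and IV, arm $i$ is optimal among all portfolios under $P_i$. So the two benchmarks agree, and regret is nonnegative.

In Families I and III, $\hat\pi(i)\le1/4$ forces regret at least $ca$. With $a=C\epsilon$, both $T_{\rm port}$ and $T_q$ are at least $c(K+\sqrt{KM})/\epsilon^2$.

If $m<24q^2\ln K$, then $K\sqrt M/q\le7K\sqrt{\ln K}$, and the proof is complete. Otherwise use Family IV with $a=C\epsilon\sqrt q$. By Hoeffding's inequality, with probability at least $3/4$ all pairs satisfy $\langle\xi^l,\xi^{l'}\rangle/m\ge-1/(2q)$. On this event, every portfolio of at most $q$ designs has
$$s(\pi)^2\ge a^2\Big(\sum_{l\ne i}\pi(l)^2-\frac{(1-\pi(i))^2}{2q}\Big)\ge\frac{a^2(1-\pi(i))^2}{2q}.$$
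The regret is $(1-\alpha)s(\hat\pi)$. By Lemma A.5, it exceeds $4\epsilon$ with probability at least $1/4$ whenever $T\le cK\sqrt M/(q\epsilon^2)$.

In all cases, $\epsilon\le c/\sqrt M$ ensures that $|f|\le1$ and $\beta\sqrt m\le1$. ∎

## B Extension to the Simulator Setting

This appendix proves Theorem 4.2. Compute $\hat\mu$ as before, with $\tilde O(N/\Delta^2)$ evaluations, and assume that it is within $2\Delta$ of $F_1$.

Clip all later observations at $C\sqrt\Lambda$, and let $f'$ be their conditional mean. Define
$$g_x=\sum_z\lambda(z)A(x,z)f'_z-\hat\mu(x).$$
For large $C$, clipping changes this sum by at most $\Delta$. Hence $\big|\|g_\pi\|-s(\pi)\big|\le4\Delta$. The functions $g_x$ span a space of dimension at most $N+1$.

There is a number $2\le Y=\tilde O(1)$ such that one evaluation at a chosen $w$ provides either of the following.

- An unbiased estimate of $g_\pi(w)$ bounded by $Y$. Draw $x\sim\pi$, draw $z$ with probability proportional to $\lambda(z)|A(x,z)|$, and reweight.
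- Unbiased estimates of all $g_x(w)$, with second moments at most $NY^2$. Draw $z\sim\lambda$ and use $A(x,z)y-\hat\mu(x)$.

In particular $|g_x|\le Y$. Fix $r\in[\Delta,2]$. The next two lemmas replace the risk estimate and Algorithm 1. The first uses multilevel Monte Carlo, as in [21].

**Lemma B.1.** With $\tilde O(\Delta^{-2})$ evaluations, one can estimate $\|g_\pi\|^2$ without bias and with variance at most $\Delta^2(\|g_\pi\|+r)^2/16$.

*Proof.* Let $i^*\ge0$ be least with $2^{-i^*}\le r$. At an environment $w$, write $g=g_\pi(w)$, and take three independent averages $\bar y,\bar y',\bar y''$ of $4^i$ estimates each. Set
$$X_{-1}=0,\qquad X_i=\bar y\bar y'\,\mathbf 1\{|\bar y''|>\tau_i\}\ \ (0\le i<i^*),\qquad X_{i^*}=\bar y\bar y' .$$
Here $\tau_i=CY\sqrt\Lambda\,2^{-i}$, so that $\Pr(|\bar y''-g|\ge\tau_i/2)\le r^2$ by Hoeffding's inequality. We claim that
$$\mathbb E[(X_i-g^2)^2\mid w]\le\tilde O(4^{-i})\,(g^2+r^2).$$

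The product $\bar y\bar y'$ has variance at most $2g^2Y^24^{-i}+Y^416^{-i}$, which proves the claim for $i=i^*$. For $i=-1$ it follows from $|g|\le Y$.

For the other indices, the left side is that variance times the probability that the indicator is one, plus $g^4$ times the probability that it is zero. For the first part, either $|g|>\tau_i/2$ or the probability is at most $r^2$. For the second, either $|g|\le2\tau_i$ or the probability is at most $r^2\le4^{-i}$. This proves the claim.

For each $i=0,\dots,i^*$, average $X_i-X_{i-1}$ over $\tilde O(4^{-i}\Delta^{-2})$ independent environments, and add the results. The expectations telescope to $\|g_\pi\|^2$, and the claim gives the variance bound. ∎

**Lemma B.2.** Let $\mathcal K$ be closed and convex, with $\min_{\mathcal K}\|g_\pi\|\le r$. With $\tilde O(N/\Delta^2)$ evaluations, one can find $\bar\pi\in\mathcal K$ such that $\|g_{\bar\pi}\|\le r+168\Delta$ with probability at least $1/2$.

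*Proof.* Let $\pi^*$ attain the minimum. Define the excess
$$e(\pi)=\tfrac12\|g_\pi\|^2-\tfrac12\|g_{\pi^*}\|^2\ge\tfrac12\|g_\pi-g_{\pi^*}\|^2 .$$

*Step 1: a layered surrogate.* Put $h_0=0$ and $h_l=2^{l-1}r$ for $l\ge1$. Let $L$ be least with $h_L\ge Y$. For $0\le l<L$, put $b_l=h_{l+1}-h_l\in[r,Y]$ and
$$\Phi_l(t)=\max_{|v|\le b_l}\{vt-h_l|v|-v^2/2\}.$$
The function $\Phi_l$ is $b_l$-Lipschitz, and its maximizing $v$ is zero when $|t|\le h_l$. Differentiation shows that $\sum_l\Phi_l(t)=t^2/2$ for $|t|\le Y$.

Draw a pool of $m_l=\lceil CL^2Nb_l^2/(r\Delta)\rceil$ independent environments for layer $l$. Write $\hat{\mathbb E}_l$ for the average over this pool, and put $\hat V(\pi)=\sum_l\hat{\mathbb E}_l\Phi_l(g_\pi)$.

Let $\varphi_l$ be any $b_l$-Lipschitz functions, and fix $g^\circ$ in the span of the $g_x$. For $g$ in that span, put
$$Z(g)=\sum_l\big|(\hat{\mathbb E}_l-\mathbb E_w)(\varphi_l(g)-\varphi_l(g^\circ))\big| .$$
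Symmetrization and the contraction inequality [22, Theorem 4.12] give
$$\mathbb E\sup_{\|g-g^\circ\|\le t}Z(g)\le\sum_l4b_lt\sqrt{(N+1)/m_l}\le c\,t\sqrt{r\Delta},$$
where $c$ is small if $C$ is large. Apply Markov's inequality with threshold $t^2/16$ at each $t=2^i\sqrt{r\Delta}$, $i\ge0$. With probability at least $0.95$, we get $Z(g)\le\frac14\|g-g^\circ\|^2+r\Delta$ for all $g$.

Taking $\varphi_l=\Phi_l$ and $g^\circ=g_{\pi^*}$ yields, for all $\pi\in\mathcal K$,
$$e(\pi)\le2\big(\hat V(\pi)-\hat V(\pi^*)\big)+2r\Delta. \tag{7}$$

Call a point of pool $l$ *large* for $\pi$ if $|g_\pi|>h_l$ there. Take $\varphi_l(t)=\frac12\min\{t^2,b_l^2\}$ and $g^\circ=0$. Since $b_l=h_l$ for $l\ge1$, such a pool has at most $2m_l(\|g_\pi\|^2+r\Delta)/b_l^2$ large points. Counting all of pool $0$ as well, the number of large points is at most
$$\tilde O(N)\,\frac{r^2+e(\pi)}{r\Delta}. \tag{8}$$

By Markov's inequality, $\hat V(\pi^*)\le10r^2$ with probability at least $0.95$. Fix pools satisfying this bound, (7) and (8). This event has probability at least $0.85$.

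*Step 2: the dual player.* Give each point of pool $l$ a coordinate $v\in[-b_l,b_l]$. Then $\hat V(\pi)=\max_v\mathcal L(\pi,v)$, where
$$\mathcal L(\pi,v)=\sum_l\hat{\mathbb E}_l\big[vg_\pi-h_l|v|-v^2/2\big].$$
We generate pairs $(\pi_t,v_t)$ for $n=\tilde O(N/\Delta^2)$ rounds, with a sufficiently large logarithmic factor. The output $\bar\pi$ is the average of the $\pi_t$.

Each coordinate keeps a distribution $\omega_t$ on the multiples of $r\Delta/(LY)$ in its interval, and plays its mean $v_t$. Initially, zero has mass $1-\Delta^2$ and the remaining mass is spread evenly.

In each round, choose a uniform point from each pool and obtain an estimate $\hat y$ of $g_{\pi_t}$ there. Update that coordinate by a product rule in the style of [23, 24]:
$$\omega_{t+1}(v)=\omega_t(v)\big(1+\gamma\hat d\,(v-v_t)\big),\qquad\hat d=\hat y-h_l\operatorname{sign}(v_t)-v_t,\qquad\gamma=\frac1{36Y^2}.$$
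The update preserves total mass. It preserves positivity because $|\hat d|\le3Y$, so that $|\gamma\hat d(v-v_t)|\le1/6$.

Let $\mathrm{reg}_t(v)$ be the value of $vg_{\pi_t}-h_l|v|-v^2/2$ at $v$ minus its value at $v_t$. By strong concavity, $\mathrm{reg}_t(v)\le d\,(v-v_t)-\frac12(v-v_t)^2$, where $d$ is the mean of $\hat d$. Since $1/(1+X)\le1-X+2X^2$ for $|X|\le1/2$,
$$\mathbb E_{t-1}\frac{\omega_t(v)}{\omega_{t+1}(v)}\le\exp\Big(-\frac\gamma{m_l}\mathrm{reg}_t(v)\Big).$$
As $\omega_{n+1}\le1$, it follows that $\mathbb E\exp\big(\frac\gamma{m_l}\sum_t\mathrm{reg}_t(v)\big)\le1/\omega_1(v)$. Multiply by $\omega_1(v)^2$, sum over $v$, and apply Jensen's inequality. For any grid point $v^*$, even one depending on the whole run, we obtain
$$\frac1{m_l}\,\mathbb E\sum_t\mathrm{reg}_t(v^*)\le\frac2\gamma\,\mathbb E\ln\frac1{\omega_1(v^*)}.$$

Let $v^*$ be the maximizer of $\mathcal L(\bar\pi,\cdot)$, rounded towards zero. Rounding loses at most $r\Delta$. The last logarithm is $\tilde O(1)$ at the large points of $\bar\pi$ and at most $2\Delta^2$ elsewhere. Sum over coordinates, using (8) and $\Delta^2\sum_lm_l=\tilde O(N)$. By the choice of $n$,
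$$\mathbb E\hat V(\bar\pi)\le\frac1n\sum_t\mathbb E\,\mathcal L(\pi_t,v_t)+2r\Delta+\frac14\mathbb E\,e(\bar\pi). \tag{9}$$

*Step 3: the portfolio player.* Write $\|v\|^2=\sum_l\hat{\mathbb E}_lv^2$. In each round, choose a uniform point of a uniform pool and estimate all $g_x$ there. Multiply these estimates by $L$ times that point's coordinate of $v_t$. The resulting losses have mean $\sum_l\hat{\mathbb E}_l[v_tg_x]$ and second moment at most $LNY^2\|v_t\|^2$.

Update $\pi_t$ as in Lemma A.1, with $\rho=\Lambda/(nr\Delta)$. By the choice of $n$,
$$\frac1n\sum_t\mathbb E\,\mathcal L(\pi_t,v_t)\le r\Delta+\frac1n\sum_t\mathbb E\Big[\mathcal L(\pi^*,v_t)+\frac\Delta{4r}\|v_t\|^2\Big].$$
Let $v^\circ$ maximize $\mathcal L(\pi^*,\cdot)$. Strong concavity gives $\mathcal L(\pi^*,v)\le\hat V(\pi^*)-\frac12\|v-v^\circ\|^2$. At $v=0$ this shows that $\|v^\circ\|^2\le20r^2$. The bracket is therefore at most $\hat V(\pi^*)+10r\Delta$.

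Combining this with (7) and (9) gives $\mathbb E\,e(\bar\pi)\le56r\Delta$. So $e(\bar\pi)\le168r\Delta$ with overall probability at least $0.85\cdot\frac23>\frac12$, which proves the lemma. ∎

*Proof of Theorem 4.2.* For a risk level $r_0$, run Algorithm 2 with the single level $r=r_0+4\Delta$. Use Lemma B.2 in place of Algorithm 1, and Lemma B.1 in the risk test. The argument of Appendix A.2 gives $s(\hat\pi)\le r_0+1312\Delta$ for any output, and gives (5) for every $\pi$ with $s(\pi)\le r_0$. This solves the constrained problem.

For the multi-task problem, define
$$\Gamma(r)=\max_{s(\pi)\le r}\alpha F_1(\pi)-(1-\alpha)r,$$
with value $-\infty$ if $r$ is infeasible. This function is concave, and it attains its maximum $G^*=\max_\pi G(\pi)$ at some $r^*\in[0,1]$.

Solve the constrained problem at level $r$ with accuracy $\epsilon'=\epsilon/8$. Let $\hat\Gamma(r)=\alpha\hat\mu(\hat\pi)-(1-\alpha)r$, or $-\infty$ if nothing is returned. Then
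$$\Gamma(r)-\epsilon'\le\hat\Gamma(r)\le\Gamma(r+\epsilon')+\epsilon',\qquad G(\hat\pi)\ge\hat\Gamma(r)-\epsilon'.$$

Start from $[0,1]$. While the interval is longer than $6\epsilon'$, query its trisection points $r'<r''$. Drop the left third if $\hat\Gamma(r')\le\hat\Gamma(r'')$, and drop the right third otherwise. Finally, query the right endpoint. There are three cases.

- If $r^*$ is dropped on the left, then $\Gamma(r')\le\Gamma(r'')+2\epsilon'$. Concavity gives $\Gamma(r')\ge G^*-2\epsilon'$.
- If $r^*$ is dropped on the right, then $\Gamma(r'+\epsilon')$ is finite and at least $\Gamma(r'')-2\epsilon'$. Concavity gives $\Gamma(r'')\ge G^*-4\epsilon'$.
- If $r^*$ is never dropped, the final endpoint has $\Gamma\ge G^*-6\epsilon'$.

The returned portfolio with the largest $\hat\Gamma$ is therefore $\epsilon$-accurate. There are $O(\ln(2/\epsilon))$ calls, among which we divide the failure probability. ∎
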